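# How Much Error Can Alternating Minimization Tolerate? Tight Bounds for Every Instance of Low Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Low rank matrix completion is the task of recovering a rank-$k$ matrix $M\in\mathbb R^{m\times n}$ from a random subset of its entries. Gu, Song, Yin and Zhang [GSYZ24] proved that alternating minimization solves it even if each regression is solved only up to a spectral norm error $\epsilon_0$. Their analysis amplifies this error by $O(n\kappa^4)$, where $\kappa$ is the condition number, so $\epsilon_0$ must be polynomially small in $n$.

We determine the true amplification up to absolute constants, for every incoherent matrix. It is governed by the *h-index* of the spectrum: the largest $h$ with $\sigma_h^2\ge h\sigma_k^2$. Suppose each step samples entries at rate $q\gtrsim\kappa^2\mu^2k^2\log(n)/m$, where $\mu$ is the incoherence. Then errors are amplified by $\Theta(1+\min\{\sqrt h,\ \epsilon_0/(\sigma_k\sqrt q)\})$, and the algorithm breaks down at $\epsilon_0=\Theta(\sigma_k\max\{h^{-1/2},q^{1/4}\})$. Past this point, a solver can hide a singular vector at every step after the first. We also show that the factor $k^2$ in the sampling rate is necessary for this law.

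## 1 Introduction

Matrix completion asks for a low rank matrix given a few of its entries, and alternating minimization is among the simplest methods for it. One fixes a factor, finds the other by least squares, and exchanges their roles. Jain, Netrapalli and Sanghavi [JNS13] proved that this recovers an incoherent matrix when the regressions use fresh samples and are solved exactly.

Fast implementations solve the regressions approximately. The robust framework of [GSYZ24] covers them through one assumption: the computed factor is within $\epsilon_0$ of the exact solution in spectral norm. Write $\eta=\epsilon_0/\sigma_k$. Their analysis leaves the iterates at distance $O(n\kappa^4\eta)$ from the true subspaces. To reach Frobenius error $\epsilon$, their algorithm sets $\epsilon_0=\Theta(\epsilon/(n^3\kappa^5))$.

How far can this be improved? An argument that keeps the iterates incoherent needs $\eta$ to vanish with $n$, because the whole error may lie in one row. On the other hand, when all entries are observed, the algorithm is the power method, which tolerates a constant $\eta$ [HP14]. Alternating minimization is usually analyzed as a perturbed power method, so one might expect the same tolerance once the sample is moderately large.

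We show that the answer lies between these two. Define
$$h:=\max\{r\in[k]:\ \sigma_r^2\ge r\sigma_k^2\}.$$
This is Hirsch's index [Hir05] of the numbers $\sigma_r^2/\sigma_k^2$, and $1\le h\le\min\{k,\kappa^2\}$.

**Theorem 1.1** (Informal version of Theorem 4.1). *Let $M$ be any $(\mu,k)$-incoherent matrix, and let each step sample entries at rate $q\gtrsim\kappa^2\mu^2k^2\log(n)/m$. Set $\eta_*=\max\{h^{-1/2},q^{1/4}\}$. For absolute constants $c,C>0$:*

- *If $\eta\le c\eta_*$, the spectral error of the output under the worst solver settles at*
$$\Theta\big(\eta+\min\{\sqrt h\,\eta,\ \eta^2/\sqrt q\}\big)\cdot\sigma_k.$$
- *If $\eta\ge C\eta_*$, some solver keeps every iterate after the first at distance at least $0.99$ from the true subspace.*

The lower bounds hold for each matrix, and no logarithm separates them from the upper bound. When $q\le1/h^2$, the threshold is $h^{-1/2}$, and further samples in this range do not raise it. The table gives examples in this sparse regime.

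| Singular values | $h$ | Threshold for $\epsilon_0/\sigma_k$ |
|---|---|---|
| $\sigma_1$ arbitrary, $\sigma_2=\dots=\sigma_k$ | $1$ | $\Theta(1)$ |
| $\sigma_r=1/r$ | $\lfloor k^{2/3}\rfloor$ | $\Theta(k^{-1/3})$ |
| $\sigma_1=\dots=\sigma_{k-1}=\kappa\sigma_k$ | $\min\{k-1,\lfloor\kappa^2\rfloor\}$ | $\Theta(1/\min\{\kappa,\sqrt k\})$ |

The authors of [GSYZ24] also ask whether the dependence of the sample size on $k$ and $\kappa$ can be sharpened. Our upper bound replaces their factor $\kappa^4k^{4.5}$ by $\kappa^2k^2$. Theorem 4.2 shows that the exponent of $k$ cannot be lowered further without losing robustness, even when $\kappa=1$.

**Roadmap.** Section 2 discusses earlier work, and Section 3 defines the model. Section 4 explains the ideas and states the formal results. Section 5 concludes. All proofs are in the appendix.

## 2 Related Work

The closest work is [GSYZ24], whose algorithm and error model we use unchanged. The update itself is from [JNS13]. Hardt [Har14] treats it as a noisy power method and adds random noise to maintain incoherence. Gamarnik, Li and Zhang [GLZ17] control ill-conditioned regressions by thresholding. For exact updates, Abbasi and Vaswani [AV25] obtain $O(\kappa^4\mu^2nk^2\log n\log(1/\epsilon))$ samples, the best bound we know for this update. Ours is smaller by a factor $\kappa^2$ and allows errors.

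Other algorithms need fewer samples. Kelner, Li, Liu, Sidford and Tian [KLLST23] use $\widetilde O(nk^{2+o(1)})$ entries. Cai, Lu and You [CLY26] achieve a linear dependence on $k$ with Riemannian gradient descent.

For the power method with adversarial errors, see Hardt and Price [HP14]. Aguié, Even and Massoulié [AEM26] prove that their noise conditions for its accelerated version are tight. That setting corresponds to $q=1$, where the spectrum disappears from our bounds. We know of no earlier lower bound that captures the effect of sampling on the tolerance to spectral norm errors.

Two classical ideas enter our proofs. One is the influence of a high-leverage observation on least squares [Coo77]. The other is that large rows can be discarded when bounding a sample covariance from below (see, e.g., [Oli16]).

## 3 Preliminary

**Notations.** We write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, $\|A\|_{2,\infty}$ for the largest row norm, and $A^+$ for the pseudoinverse. The standard basis of $\mathbb R^k$ is $e_1,\dots,e_k$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. The operator $P_\Omega$ sets the entries outside $\Omega$ to zero.

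### 3.1 Distances Between Subspaces

For orthonormal bases $U,V$ of two $k$-dimensional subspaces, let $\operatorname{dist}(U,V)=\|(I-VV^\top)U\|$. This is the sine of their largest principal angle.

### 3.2 Background on Robust Alternating Minimization

Let $m\le n$ and $n\ge2$. Let $M=U_*\Sigma V_*^\top$ be the SVD of a rank-$k$ matrix, with singular values $\sigma_1\ge\dots\ge\sigma_k>0$ and $\kappa=\sigma_1/\sigma_k$. We call $M$ *$(\mu,k)$-incoherent* if $\|U_*\|_{2,\infty}\le\mu\sqrt{k/m}$ and $\|V_*\|_{2,\infty}\le\mu\sqrt{k/n}$.

The samples $\Omega_0,\dots,\Omega_T$ are independent. Each contains every entry independently with probability $q$.

**Algorithm 1** ([GSYZ24], counting each regression as one step).

1. Compute the top $k$ left singular vectors of $P_{\Omega_0}(M)$. Zero out the rows of norm above $2\mu\sqrt{k/m}$, and orthonormalize to get $Q_0$.
2. For $t=1,\dots,T$, do the following if $t$ is odd, and the transposed step if $t$ is even.
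   - Let $X_t=\arg\min_X\|P_{\Omega_t}(Q_{t-1}X^\top-M)\|_F$.
   - Obtain an approximation $Y_t$ of $X_t$ from the solver.
   - Set $M_t=Q_{t-1}Y_t^\top$, and orthonormalize $Y_t$ to get $Q_t$.
3. Return $M_T$.

**Definition 3.1.** An *$\eta$-solver* is a rule that returns $Y_t$ with $\|Y_t-X_t\|\le\eta\sigma_k$. It may depend on $M$, on $\Omega_0,\dots,\Omega_t$ and on private randomness, but not on later samples.

Let $\operatorname{dist}_t$ be $\operatorname{dist}(Q_t,V_*)$ for odd $t$ and $\operatorname{dist}(Q_t,U_*)$ for even $t$. Projecting $M_t-M$ onto the orthogonal complement of $Q_t$ gives $\|M_t-M\|\ge\sigma_k\operatorname{dist}_t$. We bound the left side from above and the right side from below.

## 4 Technical Overview

Sections 4.1 and 4.2 are informal, and they take $\sigma_k=1$.

### 4.1 Amplifying an Error Through a Few Rows

Suppose the current factor is $U_*\Sigma$, and add $\sqrt q(\sqrt h\,e_l+e_k)$ to one row, where $l\le h$. Orthonormalization roughly divides coordinate $l$ by $\sigma_l\ge\sqrt h$, so this row ends up with norm $\Theta(\sqrt q)$.

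In the next regression, the ordinary rows sampled by a column have Gram matrix about $qI$. If the column also samples the modified row, that one equation weighs as much as all the others. It displaces the $k$-th coordinate of the solution by about $\sqrt h\,(V_*)_{j,l}$, where $j$ is the column.

Now use each $l\le h$ on $\eta^2/(hq)$ rows. This costs $O(\eta)$ in spectral norm, because the large components point in $h$ orthogonal directions. An $\eta^2$ fraction of the regressions is affected. All their displacements land in the $k$-th column of the new factor, which moves by $\sqrt h\,\eta$. Once this exceeds $\sigma_k$, the last singular vector is drowned out, and we show that the solver can repeat the construction at every step.

### 4.2 Convergence Without Incoherent Iterates

We split the error of each iterate into two parts. The part left by the previous exact regression has small rows, and it contracts. The part added by the solver is arbitrary, and we split it again by columns.

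Its first $h$ columns have Frobenius norm at most $\sqrt h\,\eta$. A regression increases Frobenius errors by at most a constant factor.

In the other columns, the singular values are below $\sqrt{h+1}$. There, a row that carries a large residual is also a large row of the design matrix, so least squares nearly fits it and its influence saturates. A resolvent identity turns this into the bound $O(\sqrt h\,\eta)$. The h-index is the split that balances the two estimates.

### 4.3 Putting Things Together

Define
$$\Phi(\eta):=\eta+\min\{\sqrt h\,\eta,\ \eta^2/\sqrt q\},\qquad \eta_*:=\max\{h^{-1/2},\ q^{1/4}\}.$$

**Theorem 4.1** (Main result, formal version of Theorem 1.1). *There are absolute constants $c,C>0$ with the following property. Let $M$ be any $(\mu,k)$-incoherent matrix, and let $C\kappa^2\mu^2k^2\log(n)/m\le q\le1$. Each conclusion below holds with probability $1-O(Tn^{-10})$.*

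- *Part 1 (Convergence). If $\eta\le c\eta_*$, then for any given $\eta$-solver and all $2\le t\le T$,*
$$\|M_t-M\|\le C\big(2^{-t}+\Phi(\eta)\big)\sigma_k,\qquad \|M_t-M\|_F\le C\big(2^{-t}+\sqrt k\,\eta\big)\sigma_k.$$
- *Part 2 (Amplification). For every $\eta>0$ and $T\ge C\log(2+1/\eta)$, some $\eta$-solver that is exact in all steps but one gives $\operatorname{dist}_T\ge c\min\{1,\Phi(\eta)\}$.*
- *Part 3 (Breakdown). If $\eta\ge C\eta_*$, some $\eta$-solver gives $\operatorname{dist}_t\ge0.99$ for all $2\le t\le T$.*

*The same holds from any fixed orthonormal start with $\operatorname{dist}(Q_0,U_*)\le1/2$ and $\|Q_0\|_{2,\infty}\le4\mu\sqrt{k/m}$.*

For $\kappa=1$, Part 1 says that $O(\mu^2nk^2\log n)$ samples per step give constant amplification. This fails with $o(\mu^2nk^2)$ samples, even from a perfect start.

**Theorem 4.2** (Sample lower bound). *Let $k\ge2$, let $N$ be a positive multiple of $2(k-1)$, let $n\ge kN$, and put $\mu^2=n/(kN)$. There is a $(\mu,k)$-incoherent $n\times n$ matrix with $\Sigma=I$ and the following property. Suppose that $s:=qn/(\mu^2k)$ satisfies $C\log n\le s\le k-1$, and start Algorithm 1 at $Q_0=U_*$. For every $\eta>0$ and $T\ge2$, some $\eta$-solver gives*
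$$\|M_T-M\|\ge\tfrac1{21}\min\big\{1,\ \eta\sqrt{(k-1)/s}\big\}$$
*with probability $1-O(Tn^{-10})$.*

**Comparison with [GSYZ24].** The amplification $O(n\kappa^4)$ improves to $\Theta(\Phi(\eta)/\eta)$, which is at most $O(\sqrt h)$, and it cannot improve further on any matrix.

For Frobenius error $\epsilon\le\sigma_k/2$, Part 1 needs $O(\kappa^2\mu^2nk^2\log n\log(\sigma_k/\epsilon))$ samples and solver accuracy $\Theta(\epsilon/\sqrt k)$, in place of $\Theta(\epsilon/(n^3\kappa^5))$. This accuracy is also optimal. If $\Delta$ has $k$ singular values equal to $\epsilon_0$, one of the outputs $X_T\pm\Delta$ has Frobenius error at least $\sqrt k\,\epsilon_0$.

Our lower bounds concern the spectral norm guarantee, which is the accuracy assumption of the robust framework. We do not claim that the particular sketching solver of [GSYZ24] produces these errors.

## 5 Conclusion

We determined how alternating minimization responds to spectral norm errors on every incoherent matrix. Under sparse sampling, its tolerance does not depend on the dimension, but it is smaller than that of the power method by a factor $\Theta(\sqrt h)$. The factor $k^2$ in our sampling condition is necessary. We leave open whether the additional factor $\kappa^2\log n$ is necessary, and what the exact amplification is at lower rates.

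# Appendix

**Roadmap.** Section A collects tools, and Section B treats the start of the algorithm. Section C proves Part 1 of Theorem 4.1. Section D proves Parts 2 and 3. Section E proves Theorem 4.2.

## A More Preliminary

We scale $M$ so that $\sigma_k=1$, and we put
$$\lambda:=\mu^2k/m,\qquad \theta:=\kappa^2\lambda\log(n)/q.$$
All rows of $U_*$ and $V_*$ have norm at most $\sqrt\lambda$. In Sections B–D, the sampling condition reads $k\theta\le c_0$, where $c_0$ is as small an absolute constant as we wish. Hidden constants do not depend on $c_0$. Since $q\le1$ and $\mu\ge1$, this also makes $\lambda\log n$ small and $m$ large.

"W.h.p." means with probability $1-O(n^{-10})$. We describe odd steps, conditioned on the past. Even steps are symmetric, because we only use the row bound $\sqrt\lambda$ and the fact that both dimensions lie in $[m,n]$.

Let $v_j\in\mathbb R^k$ be the $j$-th row of $V_*$. The sets of rows sampled by different columns are independent copies of a random set $S$. For a matrix $P$, let $\widetilde P$ consist of its rows in $S$, divided by $\sqrt q$.

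### A.1 Probability Tools

**Lemma A.1** (Matrix Bernstein, [Tro12, Theorem 1.6]). *Let $Y_i$ be independent, mean zero, $d_1\times d_2$ matrices with $\|Y_i\|\le b$. Suppose $\|\sum_i\mathbb EY_iY_i^\top\|$ and $\|\sum_i\mathbb EY_i^\top Y_i\|$ are at most $w$. Then*
$$\Pr\Big[\big\|\textstyle\sum_iY_i\big\|\ge x\Big]\le(d_1+d_2)\exp\Big(-\frac{x^2}{2w+2bx/3}\Big).$$

**Lemma A.2** (Row sampling). *Let $P,R$ be fixed matrices with rows $p_i,r_i$ and at most $2k$ columns.*

- *Part 1. $\mathbb E\|\widetilde P\|_F^2=\|P\|_F^2$ and $\mathbb E\|\widetilde P^\top\widetilde R-P^\top R\|_F^2\le q^{-1}\sum_i\|p_i\|^2\|r_i\|^2$.*
- *Part 2. If $\|P\|\lesssim1$ and $\|P\|_{2,\infty}^2\log(n)/q\le\delta\le1$, then $\|\widetilde P^\top\widetilde P-P^\top P\|\lesssim\sqrt\delta$ with probability at least $1-n^{-20}$.*

*Proof.* We have $\widetilde P^\top\widetilde R-P^\top R=\sum_i(\mathbf 1_{i\in S}/q-1)p_ir_i^\top$. The coefficients are independent, have mean zero, and have variance at most $1/q$. This gives Part 1. Part 2 is Lemma A.1 with $b,w\lesssim\delta/\log n$. ∎

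For a random $k\times k$ matrix $Z$, define
$$\|Z\|_{\rm av}:=\|\mathbb EZZ^\top\|^{1/2}=\max_{\|x\|=1}\big(\mathbb E\|Z^\top x\|^2\big)^{1/2}.$$
This is a norm, and it is at most $(\mathbb E\|Z\|^2)^{1/2}$.

**Lemma A.3** (From one regression to all). *Let $Z^{(1)},\dots,Z^{(n)}$ be independent copies of $Z$, where $\|Z\|\le b$ always. Let $F$ have rows $f_j=Z^{(j)}v_j$. Then $\|F\|_{2,\infty}\le b\sqrt\lambda$, and w.h.p.*
$$\|F\|\lesssim\|Z\|_{\rm av}+b\sqrt{\lambda\log n},\qquad \|F\|_F\lesssim(\mathbb E\|Z\|_F^2)^{1/2}+b\sqrt{\lambda\log n}.$$

*Proof.* The row bound is immediate. Since $\sum_jv_jv_j^\top=I$, we have $\mathbb EF^\top F=\mathbb EZZ^\top$. The summands $f_jf_j^\top$ have norm at most $b^2\lambda$ and total variance at most $b^2\lambda\|Z\|_{\rm av}^2$. Lemma A.1 gives $\|F\|^2\lesssim\|Z\|_{\rm av}^2+b^2\lambda\log n$. The same argument applies to the scalars $\|f_j\|^2$. ∎

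Whenever we use Lemma A.3, we first name an event $\mathcal E$ that depends on $S$ and has probability $1-O(n^{-20})$. Random matrices defined through a sampled pseudoinverse are set to zero outside $\mathcal E$. This is harmless, because w.h.p. $\mathcal E$ holds for all columns.

### A.2 Change of Basis

Let $W$ be any basis of the span of $Q_{t-1}$. Suppose $\widetilde W$ has full column rank for every column of $M$. The exact solution $X^W$ with design $W$ has rows
$$x_j=\widetilde W^+\widetilde U_*\Sigma v_j,\tag{1}$$
where $S$ is the sample of column $j$.

We have $W(X^W)^\top=Q_{t-1}X_t^\top$, and $Q_{t-1}$ is orthonormal. So the possible outputs of an $\eta$-solver are exactly
$$M_t=W(X^W+\Delta)^\top\quad\text{with}\quad\|W\Delta^\top\|\le\eta.$$
The next subspace is the span of $X^W+\Delta$.

Call $W$ *balanced* if its singular values lie in $[1/2,2]$. In a balanced basis, every $\Delta$ with $\|\Delta\|\le\eta/2$ is allowed, and every allowed $\Delta$ has $\|\Delta\|\le2\eta$.

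## B Initialization Conditions

The first lemma follows the clipping argument of [JNS13] and [GSYZ24, Appendix C]. Its conclusion is all that we use about $Q_0$.

**Lemma B.1.** *W.h.p., $\operatorname{dist}(Q_0,U_*)\le1/2$ and $\|Q_0\|_{2,\infty}\le4\sqrt\lambda$.*

*Proof.* The entries of $M$ are at most $\kappa\lambda$ in absolute value. Its rows and columns have norm at most $\kappa\sqrt\lambda$. Lemma A.1, with $b=\kappa\lambda/q$ and $w=\kappa^2\lambda/q$, gives $\|q^{-1}P_{\Omega_0}(M)-M\|\lesssim\sqrt\theta$.

The best rank-$k$ approximation of $q^{-1}P_{\Omega_0}(M)$ is therefore within $O(\sqrt\theta)$ of $M$. Hence its left singular basis $U$ has $\operatorname{dist}(U,U_*)\lesssim\sqrt\theta$. We only need $\operatorname{dist}(U,U_*)\le1/(100\sqrt k)$, which leaves room for the approximate SVD used in [GSYZ24].

Rows of $U_*U_*^\top U$ have norm at most $\sqrt\lambda$, while deleted rows of $U$ have norm above $2\sqrt\lambda$. So the deleted part has Frobenius norm at most $2\|(I-U_*U_*^\top)U\|_F\le0.02$. The clipped matrix has smallest singular value at least $0.98$. Thus $\|Q_0\|_{2,\infty}\le2\sqrt\lambda/0.98$ and $\operatorname{dist}(Q_0,U_*)\le0.03/0.98$. ∎

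**Lemma B.2.** *Let $U$ be orthonormal with $\|U\|_{2,\infty}\le4\sqrt\lambda$. Then w.h.p. $X^U=M^\top U+F$, where $\|F\|\lesssim\sqrt\theta$ and $\|F\|_{2,\infty}\lesssim\sqrt{\theta\lambda}$.*

*Proof.* Let $\mathcal E$ be the event of Lemma A.2 for $[U,U_*]$, with $\delta\lesssim\theta/\kappa^2$. On $\mathcal E$, the matrix $Z=(\widetilde U^+\widetilde U_*-U^\top U_*)\Sigma$ has norm $O(\sqrt\theta)$. Apply Eq. (1) and Lemma A.3. ∎

Take $U=Q_0$ and $R=U_*^\top Q_0$, whose singular values lie in $[\sqrt3/2,1]$. In the balanced basis $W=Q_0R^\top$, the first exact solution is $X^{Q_0}R^{-1}$. It therefore has the form
$$V_*\Sigma+F_1,\qquad \|F_1\|\lesssim\sqrt\theta,\qquad \|F_1\|_F\le1,\qquad \|F_1\|_{2,\infty}\le\sqrt\lambda.\tag{2}$$

## C Main Induction

The next lemma assumes nothing about the rows of $\Delta$.

**Lemma C.1** (One step). *There is an absolute constant $c_1>0$ with the following property. Suppose the current subspace is spanned by $U_*\Sigma+F+\Delta$, where $\|F\|,\|\Delta\|\le c_1$ and $\|F\|_{2,\infty}\le5\kappa\sqrt\lambda$. Then it has a balanced basis $W$ for which, w.h.p., $X^W=V_*\Sigma+F'$ and:*

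- *Part 1. $\|W\Sigma-U_*\Sigma\|\le2(\|F\|+\|\Delta\|)$, and the same holds for Frobenius norms.*
- *Part 2. $\|F'\|_{2,\infty}\le5\kappa\sqrt\lambda$.*
- *Part 3. $\|F'\|_F\le\frac12\|F\|_F+O(\|\Delta\|_F)$.*
- *Part 4. $\|F'\|\le\frac12\|F\|+O(\Phi(\|\Delta\|))$.*

*Proof.* **Proof of Part 1.** Let
$$R=(I+\Sigma^{-1}U_*^\top F)^{-1},\qquad G=(I-U_*U_*^\top)FR,\qquad D=\Delta R.$$
Then $\|R\|\le2$ and $(U_*\Sigma+F+\Delta)R=U_*\Sigma+G+D$. Put
$$W_0=U_*+G\Sigma^{-1},\qquad A=D\Sigma^{-1},\qquad W=W_0+A.$$
This $W$ is balanced and satisfies Part 1.

Write $g=\|G\|\le2\|F\|$ and $d=\|D\|\le2\|\Delta\|$. We will use
$$U_*^\top G=0,\qquad \|G\|_{2,\infty}^2+\|W_0\|_{2,\infty}^2\lesssim\kappa^2\lambda=\theta q/\log n.\tag{3}$$

**Proof of Part 2.** Let $B=\widetilde W^\top\widetilde W$ and $\xi=\widetilde W_0^\top\widetilde W_0-W_0^\top W_0$. Let $\mathcal E$ be the event
$$\|\xi\|\lesssim\sqrt\theta,\qquad \|\widetilde U_*\|\le2,\qquad B\succeq I/4.$$
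The first two conditions hold with probability $1-O(n^{-20})$ by Lemma A.2.

For the third, call a row *heavy* if it has squared norm above $k\lambda$ in $D$. Since $\|D\|_F^2\le kd^2$, there are at most $d^2/\lambda$ heavy rows. The corresponding rows of $U_*$ have Frobenius norm at most $d$. Let $W'$ be $W$ with its heavy rows set to zero. Then
$$\|W'-U_*\|\le g+2d,\qquad \|W'\|_{2,\infty}^2\log(n)/q\lesssim k\theta.$$
Lemma A.2 now gives $B\succeq\widetilde W'^\top\widetilde W'\succeq I/4$ with probability $1-n^{-20}$.

Since $U_*\Sigma=W\Sigma-G-D$, Eq. (1) shows that the rows of $F'$ are $-Z^{(j)}v_j$, where
$$Z=\widetilde W^+(\widetilde G+\widetilde D)=\Sigma-\widetilde W^+\widetilde U_*\Sigma.$$
On $\mathcal E$ we have $\|\widetilde W^+\|\le2$. The second expression gives $\|Z\|\le5\kappa$, which proves Part 2.

The first expression gives $\|Z\|\le2(g+d)/\sqrt q$. So the additive term in Lemma A.3 is $O(\sqrt\theta(g+d))$.

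**Proof of Part 3.** Split $Z=Z_1+Z_2+Z_3$, where
$$Z_1=B^{-1}\widetilde W^\top\widetilde G,\qquad Z_2=B^{-1}\widetilde W_0^\top\widetilde D,\qquad Z_3=B^{-1}\widetilde A^\top\widetilde D.$$
By Eq. (3), $W^\top G=\Sigma^{-1}(G+D)^\top G$. Moreover,
$$\begin{aligned}\mathbb E\|\widetilde W^\top\widetilde G-W^\top G\|_F^2&\le\tfrac2q\big(\|W_0\|_{2,\infty}^2\|G\|_F^2+\|G\|_{2,\infty}^2\|A\|_F^2\big)\\&\lesssim\theta\big(\|G\|_F^2+\|D\|_F^2\big),\end{aligned}\tag{4}$$
where the first step uses Lemma A.2 and the second uses Eq. (3). Hence
$$(\mathbb E\|Z_1\|_F^2)^{1/2}\lesssim(g+d+\sqrt\theta)\|G\|_F+\|D\|_F.$$
Also $Z_2+Z_3=\widetilde W^+\widetilde D$, so $\mathbb E\|Z_2+Z_3\|_F^2\le4\|D\|_F^2$. Lemma A.3 proves Part 3 when $c_0$ and $c_1$ are small.

**Proof of Part 4.** Eq. (4) and Lemma A.2 give
$$\|Z_1\|_{\rm av}\lesssim(g+\sqrt{k\theta})(g+d),\qquad \|Z_2\|_{\rm av}\lesssim\|W_0^\top D\|+\sqrt\theta\|D\|_F\lesssim d.\tag{5}$$

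It remains to bound $Z_3$. Let $\Gamma=W^\top W-A^\top A$. This matrix is deterministic, and $\|\Gamma-I\|\le1/2$. Put $B_0=\Gamma+\widetilde A^\top\widetilde A$ and $\zeta=\widetilde W_0^\top\widetilde A-W_0^\top A$. Then
$$B-B_0=\xi+\zeta+\zeta^\top,\qquad \mathbb E\|\zeta\|_F^2\lesssim k\theta d^2.$$
For a fixed coordinate projection $\Pi$, define
$$J=(I+\widetilde A\Gamma^{-1}\widetilde A^\top)^{-1}\widetilde D\Pi,\qquad L=B_0^{-1}\widetilde A^\top\widetilde D\Pi=\Gamma^{-1}\widetilde A^\top J.$$
The last equality holds because $B_0\Gamma^{-1}\widetilde A^\top=\widetilde A^\top(I+\widetilde A\Gamma^{-1}\widetilde A^\top)$.

Take the SVD of $\widetilde A\Gamma^{-1/2}$, and use $x/(1+x^2)\le1/2$ and $x^2/(1+x^2)\le1$. For every $S$, this gives
$$\|B_0^{-1}\widetilde A^\top\|\le1,\qquad \|(I+\widetilde A\Gamma^{-1}\widetilde A^\top)^{-1}\widetilde A\|\le1,\qquad \|B_0^{-1}\widetilde A^\top\widetilde A\|\le2.\tag{6}$$

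Suppose that a number $\rho$ satisfies $\|J\|,\|L\|\le\rho$ for every $S$. For a unit vector $x$,
$$\mathbb E\|L^\top x\|^2\le\rho^2\,\mathbb E\|\widetilde A\Gamma^{-1}x\|^2=\rho^2\|A\Gamma^{-1}x\|^2\le4\rho^2d^2.$$
On $\mathcal E$ we have $Z_3\Pi=L-B^{-1}(B-B_0)L$. By Eq. (6), $\|L\|\le\|\widetilde D\|_F$. So the second term has norm $O(\sqrt\theta\|\widetilde D\|_F+\rho\|\zeta\|_F)$. Taking second moments and using $k\theta\le1$, we obtain
$$\|Z_3\Pi\|_{\rm av}\lesssim(1+\rho)d.\tag{7}$$

We apply Eq. (7) twice.

*First, take $\Pi=I$.* Both $\|J\|$ and $\|L\|$ are at most $\|\widetilde D\|\le d/\sqrt q$. Hence $\|Z_2+Z_3\|_{\rm av}\lesssim d+d^2/\sqrt q$.

*Second, let $\Pi$ project onto coordinates $h+1,\dots,k$.* Then $\widetilde D\Pi=\widetilde A\Sigma\Pi$, and $\|\Sigma\Pi\|\le\sqrt{h+1}$ by the maximality of $h$. By Eq. (6), we may take $\rho=2\sqrt{h+1}$. For the other $h$ columns,
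$$\mathbb E\|(Z_2+Z_3)(I-\Pi)\|_F^2\le4\|D(I-\Pi)\|_F^2\le4hd^2.$$
Hence $\|Z_2+Z_3\|_{\rm av}\lesssim\sqrt h\,d$.

Together, these bounds give $\|Z_2+Z_3\|_{\rm av}\lesssim\Phi(d)$. With Eq. (5) and Lemma A.3, we get
$$\|F'\|\lesssim(c_1+\sqrt{c_0})g+\Phi(d).$$
Since $\Phi(2x)\le4\Phi(x)$, Part 4 follows when $c_0$ and $c_1$ are small. ∎

**Proof of Theorem 4.1, Part 1.** We claim that the exact solution at step $t$, in a balanced basis, is $V_*\Sigma+F_t$ (or $U_*\Sigma+F_t$ for even $t$), with
$$\begin{gathered}\|F_t\|_{2,\infty}\le5\kappa\sqrt\lambda,\qquad \|F_t\|\le2^{1-t}\|F_1\|+O(\Phi(\eta)),\\ \|F_t\|_F\le2^{1-t}+O(\sqrt k\,\eta).\end{gathered}\tag{8}$$
Eq. (2) is the base case. At each step, the solver adds some $\Delta_t$ with $\|\Delta_t\|\le2\eta$.

For $c\le1$, the condition $\eta\le c\eta_*$ gives $\Phi(\eta)\le2c$. Taking $c$ and $c_0$ small keeps $\|F_t\|$ and $\|\Delta_t\|$ below $c_1$. So Lemma C.1 applies at the next step, and summing a geometric series gives Eq. (8).

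For $t\ge2$, up to transposition,
$$M_t-M=(W\Sigma-U_*\Sigma)V_*^\top+W(F_t+\Delta_t)^\top.$$
Part 1 of Lemma C.1 and Eq. (8) bound both terms in both norms. A union bound over the steps finishes the proof. ∎

## D Lower Bounds for Every Matrix

Let $\bar u=U_*e_k$ and $\bar v=V_*e_k$ be the last singular vectors, and put $\Sigma_0=\Sigma-e_ke_k^\top$. Let $U_z$ be $U_*$ with its last column replaced by $z$, and define $V_z$ likewise. Call $z$ *admissible* if the resulting matrix is orthonormal and $\|z\|_\infty\le\kappa\sqrt\lambda$.

### D.1 One Regression With a Spiked Design

**Definition D.1** (Spike matrix). Let $2\le r\le h$ and $\nu\ge1$ be integers such that $\beta:=\sqrt{r\nu q}\le0.01$. For $l\in[r]$, put
$$b_l=(\sqrt r/\sigma_l)e_l+e_k.$$
The first $r\nu$ rows of the *spike matrix* $A$ consist of $\nu$ copies of $\sqrt q\,b_l^\top$ for each label $l\in[r]$. We call them spike rows. All other rows are zero.

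Since $r\nu\le1/q\le m$, the matrix $A$ can have either $m$ or $n$ rows. Note that $h\ge2$ forces $h<k$. Since $\sigma_l^2\ge r$, we have $1\le\|b_l\|^2\le2$. A row of $A\Sigma_0$ with label $l$ equals $\sqrt{qr}\,e_l^\top$. Therefore
$$\|A\|\le\sqrt2\,\beta,\qquad \|A\Sigma_0\|=\|Ae_k\|=\beta.\tag{9}$$

**Lemma D.2.** *Let $z$ be admissible, let $\alpha=\langle z,\bar u\rangle$, and let $W=U_z+A$. Then $W$ is balanced, and w.h.p.*
$$X^W=V_*\Sigma_0+(\alpha\bar v-\phi)e_k^\top+E,$$
*where:*

- *Part 1. $V_*^\top\phi=0$, $\ \sqrt r\beta/5\le\|\phi\|\le\sqrt r\beta$, and $\|\phi\|_\infty\le\kappa\sqrt\lambda$.*
- *Part 2. $\|E\|\lesssim\beta+\sqrt r\beta^2+\sqrt\theta\cdot\mathbf 1_{z\ne\bar u}$.*

*Proof.* The basis $W$ is balanced by Eq. (9).

Let $P$ be $[U_z,\bar u]$ with the spike rows set to zero. The removed part has squared Frobenius norm at most $2\kappa^2\lambda r\nu\le2\theta$. By Lemma A.2, there is an event $\mathcal E$ of probability $1-O(n^{-20})$ on which:

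- the non-spike rows contribute $I+O(\sqrt\theta)$ to $\widetilde W^\top\widetilde W$;
- they contribute $\alpha e_k+O(\sqrt\theta)$ to $\widetilde W^\top\widetilde U_*e_k$;
- $\|\widetilde U_*\|\le2$.

In particular, $\|\widetilde W^+\|\le2$ on $\mathcal E$.

Let $\omega$ be the number of spike rows in $S$. Then $\mathbb E\omega=\beta^2$ and $\mathbb E[\omega\mathbf 1_{\omega\ge2}]\le\mathbb E[\omega(\omega-1)]\le\beta^4$.

Say that $S$ has *type $l$* if it contains exactly one spike row, and that row has label $l$. Each type has probability $\pi=\nu q(1-q)^{r\nu-1}$, so $0.9\beta^2\le r\pi\le\beta^2$.

Put $\gamma_l=1/(1+\|b_l\|^2)\in[1/3,1/2]$. Let $H=\sqrt r\,\gamma_lb_le_l^\top$ if $S$ has type $l$, and let $H=0$ if it has no type. Since $U_*\Sigma=W\Sigma_0-A\Sigma_0+\bar ue_k^\top$, on $\mathcal E$ we have
$$\widetilde W^+\widetilde U_*\Sigma=\Sigma_0+\alpha e_ke_k^\top-H+Z,$$
where
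$$Z:=(H-\widetilde W^+\widetilde A\Sigma_0)+(\widetilde W^+\widetilde U_*e_k-\alpha e_k)e_k^\top.$$

Let $H'$ be $H$ with its last row set to zero. Define $\psi\in\mathbb R^n$ by $\psi_j=e_k^\top H^{(j)}v_j$, and let $\phi=(I-V_*V_*^\top)\psi$. By Eq. (1), the claimed decomposition holds with
$$E=E'-V_*V_*^\top\psi\,e_k^\top,$$
where $E'$ has rows $(Z-H')^{(j)}v_j$.

**Proof of Part 1.** The coordinates of $\psi$ are independent. If column $j$ has type $l$, then $\psi_j=\sqrt r\,\gamma_l(V_*)_{j,l}$. Hence
$$\psi_j^2\le r\lambda/4,\qquad \mathbb E\|\psi\|^2=r\pi\sum_{l\le r}\gamma_l^2\in[r\beta^2/10,\ r\beta^2/4].$$
We have $\beta^2/\lambda\ge q/\lambda\ge\log(n)/\theta$. So a Chernoff bound gives $\sqrt r\beta/4\le\|\psi\|\le\sqrt r\beta$ w.h.p.

Next, $\mathbb EV_*^\top\psi=\sqrt r\,\pi\sum_l\gamma_le_l$ has norm at most $\beta^2/2$. The vectors $\psi_jv_j$ have norm at most $\sqrt r\lambda/2$ and total second moment at most $\lambda r\beta^2$. So w.h.p.
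$$\begin{aligned}\|V_*^\top\psi\|&\le\beta^2/2+O\big(\beta\sqrt{r\lambda\log n}+\sqrt r\lambda\log n\big)\\&\le\beta^2/2+O(\sqrt\theta\beta)\\&\le\beta/20,\end{aligned}$$
where the first step uses Lemma A.1, the second uses $r\le\kappa^2$ and $q\le\beta^2$, and the third uses $\beta\le0.01$ and small $c_0$.

The bounds on $\|\phi\|$ follow. Also $\|\phi\|_\infty\le\sqrt{r\lambda}/2+\sqrt\lambda/20\le\kappa\sqrt\lambda$.

**Proof of Part 2.** We bound $Z$ on $\mathcal E$ in three cases.

- If $\omega=0$, then $H=0$ and $\widetilde A=0$, so $\|Z\|\lesssim\sqrt\theta$. If also $z=\bar u$, then $\widetilde W=\widetilde U_*$ and $Z=0$.
- If $S$ has type $l$, the spike row of $\widetilde W$ is $b_l^\top+O(\sqrt\theta)$. Thus $\widetilde W^\top\widetilde W=I+b_lb_l^\top+O(\sqrt\theta)$. Since $(I+b_lb_l^\top)^{-1}b_l=\gamma_lb_l$, we get $\widetilde W^+\widetilde A\Sigma_0=H+O(\sqrt{r\theta})$. As $r\theta\le1$, this gives $\|Z\|\lesssim1$.
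- If $\omega\ge2$, then $H=0$ and $\|\widetilde A\Sigma_0\|_F=\sqrt{r\omega}$. So $\|Z\|\lesssim\sqrt{r\omega}$.

It follows that $\mathbb E\|Z\|^2\lesssim\theta\mathbf 1_{z\ne\bar u}+\beta^2+r\beta^4$.

On type $l$, we have $H'=(r\gamma_l/\sigma_l)e_le_l^\top$, and the coefficient is at most $\sqrt r$. Different types use different diagonal entries, so $\|H'\|_{\rm av}^2\le r\pi\le\beta^2$.

Finally, $\|\widetilde W^+\widetilde U_*\Sigma\|\le4\kappa$ on $\mathcal E$, so $\|Z-H'\|\lesssim\kappa$ always. The additive term in Lemma A.3 is therefore $O(\sqrt{\theta q})=O(\beta)$. That lemma bounds $E'$ as required, and $\|E-E'\|\le\beta/20$. ∎

### D.2 Amplification

**Proof of Theorem 4.1, Part 2.** We may assume that $\eta$ is below a small absolute constant. A solver for that constant is also a solver for every larger $\eta$, and it gives a constant lower bound. By symmetry, take $T$ odd.

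While the solver is exact, Eq. (8) applies with no error term. Our choice of $T$ then gives $\|F_t\|\le\eta/4$ for $t\ge T-1$.

Put $\eta'=\eta/8$ and $r=\lfloor\min\{h,\eta'^2/q\}\rfloor$, so that $\Phi(\eta)\lesssim\sqrt{r+1}\,\eta$. Let $r_0$ be a large absolute constant.

*Case 1: $r<r_0$.* At step $T$, the solver adds $\Delta=-F_T+\eta'ye_k^\top$, where $y$ is a unit vector orthogonal to $V_*$. The new subspace contains $\bar v+\eta'y$. So $\operatorname{dist}_T\gtrsim\eta\gtrsim\Phi(\eta)$.

*Case 2: $r\ge r_0$.* Take $\nu=\lfloor\eta'^2/(rq)\rfloor\ge1$, so that $\eta'/\sqrt2\le\beta\le\eta'$. At step $T-1$, the solver adds $\Delta=-F_{T-1}+A\Sigma$. By Eq. (9), $\|\Delta\|\le\eta/4+2\beta\le\eta/2$, so this is allowed. The new subspace is spanned by $U_*+A$.

Step $T$ is exact. By Lemma D.2 with $z=\bar u$, the resulting subspace contains $\bar v-\phi+Ee_k$. Moreover, $\|E\|/\|\phi\|\lesssim r^{-1/2}+\beta$. This ratio is at most $1/2$ for large $r_0$ and small $\eta$. Hence
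$$\operatorname{dist}_T\ge\frac{\|\phi\|/2}{1+3\|\phi\|/2}\gtrsim\min\{1,\sqrt r\beta\}\gtrsim\min\{1,\Phi(\eta)\}.\qquad∎$$

### D.3 Breakdown

**Proof of Theorem 4.1, Part 3.** Let $r=\lfloor\eta_*^{-2}\rfloor$, so that $r\le h$ and $r^2q\le1$. Note that $\sqrt\theta\le k^{-1/2}\le\eta_*$.

*Case 1: $r\ge10^8$.* Take $\nu=\lceil2500/(r^2q)\rceil$. Then $2500\le r\beta^2\le2501$, so $\beta\le0.01$ and $\beta\lesssim\eta_*$.

The solver maintains the following invariant: the current subspace is spanned by $U_z+A$ or $V_z+A$, for some admissible $z$. At step 1, it adds $-F_1+A\Sigma$, which has norm $O(\eta_*)$. This establishes the invariant with $z=\bar v$.

Suppose the current design is $W=U_z+A$, and apply Lemma D.2. Put
$$\rho=\|\alpha\bar v-\phi\|,\qquad z'=(\alpha\bar v-\phi)/\rho.$$
By Part 1 of the lemma, $10\le\rho\le52$. The unit vector $z'$ is orthogonal to the first $k-1$ columns of $V_*$, and $\|z'\|_\infty\le2\kappa\sqrt\lambda/10$. So $z'$ is admissible, and $\|V_*^\top z'\|\le0.1$.

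The solver adds $\Delta=-E+A(\Sigma_0+\rho e_ke_k^\top)$. Then
$$X^W+\Delta=(V_{z'}+A)(\Sigma_0+\rho e_ke_k^\top).$$
The second factor is invertible, so the invariant is restored. By Eq. (9) and Part 2 of the lemma, $\|\Delta\|\lesssim\beta+\sqrt\theta\lesssim\eta_*$. This is allowed when $C$ is large.

The new subspace contains $w=z'+Ae_k$, and
$$\frac{\|V_*^\top w\|}{\|w\|}\le\frac{0.1+\beta}{1-\beta}\le\frac19.$$
Hence $\operatorname{dist}_t\ge\sqrt{80/81}>0.99$ for every $t\ge2$.

*Case 2: $r<10^8$.* Here $\eta_*>10^{-4}$, so $\eta\ge6$ when $C$ is large.

A random vector $x\in\{\pm m^{-1/2}\}^m$ has $\mathbb E\|U_*^\top x\|^2=k/m\le\lambda$. Choose an outcome with $\|U_*^\top x\|^2\le\lambda$, project it away from $U_*$, and normalize. This gives a unit vector $z$ with $U_*^\top z=0$ and $\|z\|_\infty\le3\sqrt\lambda$. Construct $y$ for $V_*$ in the same way.

At step 1, the solver changes $V_*\Sigma+F_1$ to $V_*\Sigma_0+ye_k^\top$, which needs $\|\Delta\|\le3$. It then alternates between the spans of $V_y$ and $U_z$. Indeed, with design $U_z$, Lemma B.2 gives the exact solution $V_*\Sigma_0+O(\sqrt\theta)$. This is within distance $2$ of $V_*\Sigma_0+ye_k^\top$, and even steps are symmetric. Thus $\operatorname{dist}_t=1$ at every step.

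In both cases, a union bound over the steps completes the proof. ∎

## E A Sample Lower Bound for Constant Amplification

**Proof of Theorem 4.2.** Choose $k$ disjoint blocks of size $N$ in $[n]$. Let the columns of $U_*$ be their normalized indicator vectors, and put $M=U_*U_*^\top$. This matrix is $(\mu,k)$-incoherent, and $s=qN$.

Since $s\ge C\log n$, at each step w.h.p. every regression samples between $s/2$ and $2s$ rows of every block. In particular, exact steps from $U_*$ return $U_*$.

**The solver.** Let $\tau=\min\{\sqrt s,\ \eta\sqrt{k-1}\}$. Split block $k$ into $k-1$ groups of equal size. For $l<k$, let column $l$ of $D$ equal $\pm\tau/\sqrt N$ on group $l$, with each sign on half of the group. All other entries of $D$ are zero. Then $U_*^\top D=0$ and $\|D\|=\tau/\sqrt{k-1}\le\eta$.

The solver adds $D$ at step $T-1$, in the orthonormal basis $U_*$, and is otherwise exact. The design at step $T$ is $W=U_*+D$, and $W^\top W\succeq I$. By symmetry, take $T$ odd.

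**One regression.** Fix a column $j$ in block $l<k$. Let $n_i$ be the number of rows it samples in block $i$. Let $a_i$ be the number it samples in group $i$, and let $y_i$ be the sum of their signs.

The normal equations are $Bx_j=n_le_l/\sqrt N$. Here $B$ is positive definite, and its only nonzero entries are
$$B_{ii}=n_i+\tau^2a_i,\qquad B_{ik}=B_{ki}=\tau y_i\quad(i<k),\qquad B_{kk}=n_k.$$
Eliminating the first $k-1$ variables gives
$$e_k^\top x_j=-\frac{\tau y_ln_l}{\sqrt N\,(n_l+\tau^2a_l)\,\chi},\qquad \chi:=n_k-\sum_{i<k}\frac{\tau^2y_i^2}{B_{ii}}\in(0,2s].$$
Suppose $a_l=1$. Since $\tau^2\le s$ and $n_l\ge s/2$, this coordinate has sign $-y_l$ and magnitude at least $\tau/(6s\sqrt N)$.

**All regressions.** A group has size $g=N/(k-1)\ge2$, and $gq\le1$. Each of the events $\{a_l=1,\ y_l=1\}$ and $\{a_l=1,\ y_l=-1\}$ has probability
$$\tfrac12gq(1-q)^{g-1}\ge\frac{s}{6(k-1)}.$$
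So each event occurs for at least $s/3$ columns of block $l$ in expectation. By a Chernoff bound, w.h.p. each occurs for at least $Ns/(12(k-1))$ columns, in every block $l<k$.

A vector in the span of $U_*$ is constant on each block. On block $l$, it must therefore differ from $X^We_k$ by at least $\tau/(6s\sqrt N)$ on one of these two sets of columns. Summing over the blocks,
$$\|(I-U_*U_*^\top)X^We_k\|^2\ge(k-1)\cdot\frac{Ns}{12(k-1)}\cdot\frac{\tau^2}{36s^2N}=\frac{\tau^2}{432s}.$$
Finally,
$$\|M_T-M\|\ge\|W(X^W)^\top(I-U_*U_*^\top)\|\ge\|(I-U_*U_*^\top)X^W\|\ge\frac{\tau}{21\sqrt s},$$
where the first step uses $M(I-U_*U_*^\top)=0$ and the second uses $W^\top W\succeq I$. Substituting the value of $\tau$ proves the theorem. ∎
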